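# Maximum entropy debiasing for triples of attributes: it is NP-hard to beat the uniform distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis, Keswani and Vishnoi debias a dataset by mixing it with the uniform distribution, which receives weight $C$, and projecting the mixture in KL-divergence onto constraints on single attributes. Their algorithm runs in polynomial time. We show that, unless P = NP, this does not extend to intersectional groups defined by three attributes.

Suppose that representation parity, or statistical parity with a balanced label, is required for every triple among $d$ binary protected attributes. The uniform distribution, which ignores the data, is always feasible and has divergence at most $\log(1/C)$. For every fixed $C\in(0,1)$ and small $\gamma>0$, it is NP-hard to decide whether the optimum is at most $\gamma$ or at least $\log(1/C)-\gamma$. No larger gap is possible. Unless NP = RP, the optimal distribution also cannot be sampled in polynomial time to within any constant total variation distance below $(1-C)/2$.

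The hardness persists when parity is relaxed to a rate of $1-d^{-2}$. In contrast, any fixed rate $\tau<1$ can be achieved in randomized polynomial time, at essentially no more than the cost of parity.

## 1 Introduction

A dataset can be balanced with respect to gender, race and age separately and still misrepresent a group defined by all three [10]. A preprocessing method should therefore be able to constrain combinations of protected attributes.

The framework of Celis, Keswani and Vishnoi [5] is a natural starting point. It forms the prior $q=Cu+(1-C)w$ from the uniform distribution $u$ and the possibly reweighted data $w$. It then returns the distribution closest to $q$ that has prescribed marginals. The special form of $q$ makes this possible in time polynomial in the dimension and the number of samples. The authors single out intersectional groups as an important extension. They note that several attributes can be pooled into one, but that treating several protected attributes independently appears to need new ideas.

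Pooling all $d$ attributes creates $2^d$ groups, most of them empty in the data. A more modest goal is to protect each group defined by three attributes. There are only $O(d^3)$ such groups, all are easy to audit, and $u$ treats all of them fairly.

*Can the maximum entropy distribution still be computed when all of these groups are protected?*

**Our contributions.** We answer this question negatively for every fixed $C\in(0,1)$. The constraint may be representation parity, or statistical parity with a balanced label.

The optimum always lies in $[0,\log(1/C)]$, and we show that it is NP-hard to tell the two ends of this interval apart (Theorem 4.3). On our instances, either parity is almost free, or the optimal distribution discards almost all of the data. Each attribute on its own is perfectly fair in these datasets.

The hardness is not confined to computing a value. Unless NP = RP, no efficient algorithm samples the optimal distribution to within a constant total variation distance below $(1-C)/2$. Nor can one sample, to error $d^{-3}$, any fair distribution that improves on the bound $\log(1/C)$ by a constant, even when an almost free one is promised to exist (Theorem 4.4).

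These results hold for rates as low as $1-d^{-2}$. Some closeness to parity is necessary: rate $\tau$ can be achieved in time exponential only in $1/(1-\tau)$. Under the randomized exponential time hypothesis (ETH), time exponential in a power of $1/(1-\tau)$ is required (Theorem 4.5).

| Groups | Requirement | Complexity for fixed $C$ |
|---|---|---|
| Single attributes | Representation parity | Polynomial [5] |
| Triples | Both rates at least a fixed $\tau<1$ | Polynomial, at the cost of parity plus $\gamma$ (Theorem 4.5) |
| Triples | Either rate at least $1-d^{-2}$ | NP-hard with gap $\gamma$ versus $\log(1/C)-\gamma$ (Theorem 4.3) |

**Related work.** Singh and Vishnoi [17] relate maximum entropy to counting. Bresler, Gamarnik and Shah [4] and Montanari [13] show that recovering a graphical model from its marginals is hard at inverse-polynomial accuracy. Kurkin, Molteni and Dunjko [12] prove constant-accuracy hardness for matching given values of parities of at most three bits. In the last three works, the hard instance is encoded in the choice of statistics and their target values. Here the constraints depend only on $d$, a feasible point is known, and the optimum is within a constant divergence of a prior that is easy to sample. We know of no earlier hardness result for this setting.

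Representation parity on triples is the same as 3-wise uniformity. Alon et al. [1] and O'Donnell and Zhao [15] bound the total variation distance to $k$-wise uniformity by mixing in a correcting distribution, an idea that we also use. Alon et al. also give evidence, based on hidden cliques, that testing almost $k$-wise independence is hard for $k=\Theta(\log d)$. Soen, Husain and Nock [18] obtain fairness guarantees for one sensitive attribute by boosting from a fair initial distribution.

Our reduction uses Håstad's three-query test [9], a concatenation step in the style of Moshkovitz [14], and the small sample spaces of Koller and Megiddo [11]. The $L_2$ analysis of the test is in the spirit of Dinur and Steurer [6]. The algorithm in Theorem 4.5 combines the standard coordinate descent of [7, 19] with rejection sampling. We include it to locate the boundary of the hardness.

## 2 Preliminaries

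### 2.1 Dataset and domain

The domain is $\Omega=\{\pm1\}\times\{\pm1\}^d$ with $d\ge3$. A point consists of a label $Y$ and protected attributes $Z=(Z_1,\dots,Z_d)$. A dataset is a set $\mathcal S\subseteq\Omega$ with positive integer frequencies summing to $N$, and $w$ is its empirical distribution. Polynomial time means polynomial in $d$ and $N$.

For $A\subseteq[d]$, write $Z_A=(Z_i)_{i\in A}$ and $\chi_A(Z)=\prod_{i\in A}Z_i$. A distribution on $\{\pm1\}^d$ is *3-wise uniform* if $\chi_A$ has mean zero whenever $1\le|A|\le3$. Logarithms are natural.

### 2.2 Fairness metrics

We apply the two metrics of [5] to each pooled attribute $Z_A$ with $|A|=3$.

**Definition 2.1 (Representation rate).** A distribution $p$ is in $\mathsf{RR}_\tau$ if $p[Z_A=b]\ge\tau\,p[Z_A=b']$ for every triple $A$ and all $b,b'\in\{\pm1\}^3$.

**Definition 2.2 (Statistical rate with a balanced label).** A distribution $p$ is in $\mathsf{SR}_\tau$ if $|\mathbb E_pY|\le1-\tau$ and
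$$p[Y=1\mid Z_A=b]\ge\tau\,p[Y=1\mid Z_A=b']$$
for every triple $A$ and all $b,b'$ of positive probability.

The condition on $\mathbb E_pY$ corresponds to prescribing the label's marginal, as is done in [5]. We write $\mathsf{Fair}$ for either $\mathsf{RR}$ or $\mathsf{SR}$. The set $\mathsf{PAR}=\mathsf{RR}_1\cap\mathsf{SR}_1$ consists of the distributions under which every $(Y,Z_A)$ with $|A|=3$ is uniform.

### 2.3 The maximum entropy framework

Fix $C\in(0,1)$, let $q=Cu+(1-C)w$, and put
$$\mathrm{OPT}=\min_{p\in\mathsf{PAR}}\mathrm{KL}(p\|q).$$
Since $u\in\mathsf{PAR}$ and $q\ge Cu$, we have $0\le\mathrm{OPT}\le\log(1/C)$. We will use the Gibbs variational inequality: for every distribution $p$ and function $h$,
$$\mathrm{KL}(p\|q)\ge\mathbb E_ph-\log\mathbb E_qe^h.\tag{1}$$

## 3 Our construction

We encode a hard trilinear form $T$ in a dataset. Almost all of the data carry a small bias on some reference attributes, and this bias is expensive to repair directly. A few additional data points allow it to be moved, almost for free, into the direction of $T$. There it can be cancelled by a rare event that encodes an assignment on which $T$ is large. The better the assignment, the rarer and cheaper the event. If $T$ is small everywhere, then $T$ supplies a dual certificate that no cheap repair exists.

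### 3.1 Hard tensors

For $T\in\mathbb R^{n\times n\times n}$, write $T(x,y,z)=\sum_{ijk}T_{ijk}x_iy_jz_k$.

**Lemma 3.1 (Hard tensors).** For every integer $G\ge1$, given a tensor $T$ whose entries are multiples of $n^{-2}$ in $[-1,1]$, it is NP-hard to distinguish between the following cases.

- *Yes:* $T(x^*,y^*,z^*)\ge Gn$ for some $x^*,y^*,z^*\in\{\pm1\}^n$.
- *No:* $|T(x,y,z)|\le\|x\|_2\|y\|_2$ for all $x,y\in\mathbb R^n$ and $z\in[-1,1]^n$.

One may assume that $n$ exceeds any given constant.

The Euclidean norms matter, because the entropy cost of biasing a block of attributes is quadratic in the bias. A bound on sign vectors alone would not be enough. The proof is in Section 6.1.

### 3.2 Blocks and types

Given $C,\gamma\in(0,1)$, choose positive integers $L$ and $G$ with
$$e^{1/\gamma-L}\le C\gamma/2,\qquad G\ge24L/\gamma.$$
Let $T$ be an instance of Lemma 3.1, with $n$ sufficiently large in terms of $C$ and $\gamma$. Set
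$$\ell=(2n)^{10},\qquad M=\ell^2,\qquad t=16L\ell,\qquad\mu=\frac1{2\ell}.$$

Let $V$ index the $3n+3$ coordinates of a vector $\xi=(x,y,z;r_1,r_2,r_3)$ with $x,y,z\in\mathbb R^n$. The coordinates fall into six *classes*, namely $x,y,z,r_1,r_2,r_3$. Define
$$P(\xi)=T(x,y,z)+r_1r_2r_3.$$
Let $\Gamma$ be the group of sign patterns $(s_1,\dots,s_6)$ with $s_1s_2s_3=s_4s_5s_6=1$. It acts by multiplying each class by its sign, and it preserves $P$.

We use $d=t(3n+3)M$ attributes. They form $t$ *copies*, each with one *block* of $M$ attributes for every $v\in V$. For $\alpha\in\{\pm1\}^d$, let $m_c(\alpha)\in[-1,1]^V$ be the vector of block averages in copy $c$.

A *type* is a vector $\xi\in[-1,1]^V$ whose entries are multiples of $2/M$. Note that $\mu$ and all $T_{ijk}$ are such multiples. A type defines a distribution $U_\xi$ on $\{\pm1\}^d$ as follows. Independently for each copy $c$, draw $s\in\Gamma$ uniformly. Then draw the attributes of that copy uniformly subject to $m_c=s\cdot\xi$.

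**Lemma 3.2 (Mixtures of types).** A mixture $\sum_\xi a_\xi U_\xi$ is 3-wise uniform if both of the following hold.

1. $\sum_\xi a_\xi\,\xi_v\xi_{v'}=\mathbf 1[v=v']/M$ whenever $v$ and $v'$ are in the same class.
2. $\sum_\xi a_\xi\,x_iy_jz_k=0$ for all $i,j,k$, and $\sum_\xi a_\xi\,r_1r_2r_3=0$.

**Lemma 3.3 (Small supports).** For every type $\xi$, one can compute in time $\mathrm{poly}(d)$ a distribution $D_\xi$ on $\mathrm{poly}(d)$ points of $\operatorname{supp}U_\xi$ that has the same moments of degree at most three as $U_\xi$. Moreover, $D_\xi$ is invariant under $\Gamma$ acting on all copies at once.

Both lemmas are proved in Section 6.2.

### 3.3 The dataset

The *data types* are the following, where $s$ ranges over $\pm1$ and $e$ denotes a standard basis vector.

- The *main* type is $\xi^0=(0,0,0;\mu,\mu,-\mu)$.
- The *transfer* types are $(e_i,e_j,se_k;\,1,1,-sT_{ijk})$ for $i,j,k\in[n]$.
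- The *pair* types are $e_v+se_{v'}$ for $v<v'$ in the same class.
- The *single* types are $e_v$ for $v\in V$.
- The *zero* type is $0$.

We have $P(\xi^0)=-\mu^3$, and $P$ vanishes on all other data types.

Let $\mathcal S_0$ be the union of the supports of $D_\xi$ over all data types. Give $\alpha\in\mathcal S_0$ the frequency
$$n_\alpha=\big\lfloor\ell\,|\mathcal S_0|\,D_{\xi^0}(\alpha)\big\rfloor+1.$$
Let $w_0$ be the resulting empirical distribution. The total frequency $N_0$ lies between $\ell|\mathcal S_0|$ and $(\ell+1)|\mathcal S_0|$. Hence
$$w_0\ge(1-1/\ell)D_{\xi^0},\qquad w_0\big(\mathcal S_0\setminus\operatorname{supp}D_{\xi^0}\big)\le1/\ell.\tag{2}$$

It remains to add the label. Define a bijection $\Phi:\Omega\to\Omega$ by
$$\Phi(s,\alpha)=(s,\alpha)\ \text{ if }\mathsf{Fair}=\mathsf{RR},\qquad\Phi(s,\alpha)=(s,s\alpha)\ \text{ if }\mathsf{Fair}=\mathsf{SR}.$$
The dataset $\mathcal S$ contains $\Phi(s,\alpha)$ with frequency $n_\alpha$, for each $s=\pm1$ and $\alpha\in\mathcal S_0$. The whole construction takes time polynomial in $n$.

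The frequencies are $\Gamma$-invariant, so each $(Y,Z_i)$ is exactly uniform under $w$. In particular, the reweighting algorithm of [5], run with rate $1$ for any one attribute, leaves $w$ unchanged.

## 4 Theoretical results

### 4.1 Properties of the dataset

**Lemma 4.1 (Completeness).** If $T$ is a Yes instance, then $\mathrm{OPT}\le\gamma$.

Call $\alpha$, and also $\Phi(s,\alpha)$, *revealing* if $|P(m_c(\alpha))|>\frac12\|m_c(\alpha)\|_2^2$ for some copy $c$. This can be checked in polynomial time. If $T$ is a No instance, then no point is revealing, because on $[-1,1]^V$
$$|P(\xi)|\le\|x\|_2\|y\|_2+|r_1r_2|\le\tfrac12\|\xi\|_2^2.$$

**Lemma 4.2 (Soundness).** Let $\tau=1-d^{-2}$. Whether $T$ is a Yes or a No instance, every $p\in\mathsf{Fair}_\tau$ satisfies
$$\mathrm{KL}(p\|q)\ge\log\frac1C-\gamma+\frac{p(\mathcal S)}\gamma-d^2\,p[\text{revealing}].$$

The proofs are in Sections 6.3 and 6.4.

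### 4.2 Hardness of approximation

Lemmas 3.1, 4.1 and 4.2 together give our main result.

**Theorem 4.3 (Optimal inapproximability).** Fix $C,\gamma\in(0,1)$ with $2\gamma<\log(1/C)$, and fix $\mathsf{Fair}\in\{\mathsf{RR},\mathsf{SR}\}$. Given a dataset, let $\tau=1-d^{-2}$. It is NP-hard to distinguish between the following cases.

- *Yes:* some $p\in\mathsf{PAR}$ has $\mathrm{KL}(p\|q)\le\gamma$.
- *No:* every $p\in\mathsf{Fair}_\tau$ has $\mathrm{KL}(p\|q)\ge\log(1/C)-\gamma+p(\mathcal S)/\gamma$.

This holds even for datasets in which every single attribute satisfies representation parity and statistical parity exactly.

The gap applies to minimization over any set between $\mathsf{PAR}$ and $\mathsf{Fair}_\tau$. It cannot be enlarged, since every such minimum lies in $[0,\log(1/C)]$.

### 4.3 Hardness of sampling

**Theorem 4.4 (Sampling).** Fix $C\in(0,1)$ and $\mathsf{Fair}\in\{\mathsf{RR},\mathsf{SR}\}$, and assume $\mathrm{NP}\ne\mathrm{RP}$.

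1. Let $p^\star$ minimize $\mathrm{KL}(\cdot\|q)$ over $\mathsf{Fair}_1$, or over $\mathsf{PAR}$. For every $\varepsilon>0$, no polynomial-time algorithm samples within total variation distance $(1-C)/2-\varepsilon$ of $p^\star$ on all datasets.
2. Fix $\gamma\in(0,1)$ and let $\tau=1-d^{-2}$. No polynomial-time algorithm, on all datasets with $\mathrm{OPT}\le\gamma$, samples within total variation distance $d^{-3}$ of some $p\in\mathsf{Fair}_\tau$ with $\mathrm{KL}(p\|q)\le\log(1/C)-\gamma$.

The proof is in Section 6.5.

### 4.4 Rates bounded away from one

For a function $g$ on $\Omega$, let $p_g$ be the distribution proportional to $qe^g$. In the next theorem, arithmetic operations and exponentials have unit cost.

**Theorem 4.5 (The cost of approaching parity).** There is a randomized algorithm that, given a dataset and $C,\tau,\gamma\in(0,1)$, finds with probability at least $0.99$ a function $g$ such that
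$$p_g\in\mathsf{RR}_\tau\cap\mathsf{SR}_\tau,\qquad\mathrm{KL}(p_g\|q)\le\mathrm{OPT}+\gamma.$$
Its expected running time, and the expected time to draw a sample from $p_g$, are at most
$$C^{-O(1/(1-\tau))}\,\mathrm{poly}\big(d,N,1/\gamma,1/(1-\tau)\big).$$

Conversely, assume that 3SAT on $m$ variables has no randomized $2^{o(m)}$-time algorithm. Then for every $C\in(0,1)$ there are $\gamma,c>0$ for which these times cannot both be reduced to $2^{(1-\tau)^{-c}}\mathrm{poly}(d,N,1/(1-\tau))$.

The proof is in Section 6.6. For fixed $C$, the algorithm is polynomial under the 80% rule, and more generally whenever $\tau\le1-1/\log d$.

## 5 Conclusion, limitations, and future work

The prior of [5] makes maximum entropy tractable for constraints on single attributes. With parity constraints on triples, the same prior admits no efficient worst-case improvement on discarding the data, unless NP = RP.

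The result has three limitations. It concerns the KL objective and makes no claim about other distances. It needs rates close to $1$, as Theorem 4.5 shows it must. It also uses degree three in an essential way, so it says nothing about pairs of attributes. We have not determined the best exponent $c$ in Theorem 4.5, and it would be interesting to know whether it can be taken close to $1$.

## 6 Proofs

### 6.1 Proof of Lemma 3.1

The notation of this subsection is local to it. A Label Cover instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$, with label sets $\Sigma$ for $\mathcal A$ and $\Sigma'$ for $\mathcal B$, and a map $\pi_e:\Sigma\to\Sigma'$ on each edge. An edge is satisfied if its map sends the left label to the right label.

For every $\zeta>0$ there are constant-size label sets for which it is NP-hard to decide whether all edges can be satisfied or at most a $\zeta$ fraction can [2, 3, 8, 16]. Put $K=12G+6$ and $\zeta=K^{-4}$. By taking disjoint copies, we may assume that $|\mathcal B|$ exceeds any given constant.

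**Concatenation.** Draw a uniform tuple $\mathbf a\in\mathcal A^{K^2}$, a uniform position $h\in[K^2]$, and a uniform edge $e=(a_h,b)$ at $a_h$. The vertex $b$ is then uniform. Tuples receive labels from $\Lambda=\Sigma^{K^2}$, and we test the constraint $\pi(\lambda)=\pi_e(\lambda_h)$.

In the Yes case, some labeling always passes. In the No case, every labeling passes with probability at most $\zeta$. Indeed, fixing $h$ and the other entries of $\mathbf a$ yields a labeling of the original instance.

For $\psi:\mathcal B\to\mathbb R$, the conditional mean $\mathbb E[\psi(b)\mid\mathbf a]$ is an average of $K^2$ independent terms. Each has mean $\mathbb E\psi$ and variance at most $\mathbb E\psi^2$. Therefore
$$\mathbb E_{\mathbf a}\big(\mathbb E[\psi(b)\mid\mathbf a]\big)^2\le(\mathbb E\psi)^2+\mathbb E\psi^2/K^2.\tag{3}$$

**The form.** Let $x$ consist of functions $x_b:\{\pm1\}^{\Sigma'}\to\mathbb R$. Let $y$ and $z$ consist of functions $y_{\mathbf a},z_{\mathbf a}:\{\pm1\}^\Lambda\to\mathbb R$. Define
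$$B(x,y,z)=\mathbb E\big[\sigma\,x_b(f)\,y_{\mathbf a}(g)\,z_{\mathbf a}\big(\sigma\cdot g\cdot(f\circ\pi)\cdot\nu\big)\big].$$
Here $\sigma$, $f$ and $g$ are uniform, and $\nu\in\{\pm1\}^\Lambda$ has independent entries of mean $1/2$. In the Yes case, let each function evaluate its argument at the label of its vertex. These are sign vectors, and they give $B=1/2$.

Now consider the No case. Let $\|\cdot\|$ denote the root mean square. We claim that, for $z$ with values in $[-1,1]$,
$$|B(x,y,z)|\le(3/K)\,\|x\|\,\|y\|.\tag{4}$$
Normalize so that $\|x\|=\|y\|=1$. For $\beta\subseteq\Lambda$, let $\pi_2(\beta)$ be the set of labels with an odd number of preimages in $\beta$. Expanding in the Fourier basis gives
$$B(x,y,z)=\mathbb E\sum_{|\beta|\text{ odd}}2^{-|\beta|}\,\hat y_{\mathbf a}(\beta)\,\hat z_{\mathbf a}(\beta)\,\hat x_b(\pi_2(\beta)).$$
By Cauchy–Schwarz, $|B(x',y,z)|\le H(x')$ for every $x'$, where
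$$H(x')^2=\mathbb E_{\mathbf a}\sum_{|\beta|\text{ odd}}4^{-|\beta|}\,\hat z_{\mathbf a}(\beta)^2\Big(\mathbb E\big[\,|\hat x'_b(\pi_2(\beta))|\;\big|\;\mathbf a\big]\Big)^2.$$
Write $x=x^++x^-$, where $x^+$ keeps the functions with $\|x_b\|>K$ and $x^-$ keeps the rest.

For $x^+$, put $\psi(b)=\|x_b^+\|$. Then $\mathbb E\psi\le1/K$ and $\mathbb E\psi^2\le1$. Every Fourier coefficient of $x_b^+$ is at most $\psi(b)$ in absolute value, and $\sum_\beta\hat z_{\mathbf a}(\beta)^2\le1$. So (3) gives $H(x^+)^2\le2/K^2$.

For $x^-$, define a random labeling. The tuple $\mathbf a$ picks $\beta$ with probability $\hat z_{\mathbf a}(\beta)^2$, and the vertex $b$ picks $\beta'$ with probability $\hat x_b^-(\beta')^2/K^2$. Each then takes a uniform element of its set. On the leftover probability, or if the set is empty, it takes an arbitrary label.

If $|\beta|$ is odd and $\beta'=\pi_2(\beta)$, then $\beta'$ is nonempty and each of its elements has a preimage in $\beta$. The test then passes with probability at least $1/|\beta|\ge4^{-|\beta|}$. By Jensen's inequality, the overall probability of passing is at least $H(x^-)^2/K^2$. Hence $H(x^-)^2\le K^2\zeta=K^{-2}$, and (4) follows.

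**Normalization.** Let $n_1$ be the number of coordinates of $x$, let $n_2$ be that of $y$ and of $z$, and put $n=n_1n_2$. Replace each coordinate of $x$ by the average of $n_2$ new coordinates. Replace each coordinate of $y$ and of $z$ by the average of $n_1$ new ones. Then multiply the form by $Kn/6$.

The resulting tensor has entries of absolute value at most $K/(6n_1)\le1$. In the Yes case it attains $Kn/12$ on sign vectors. In the No case it is bounded by $\frac12\|x\|_2\|y\|_2$, because averaging does not increase the root mean square.

Finally, round each entry to the nearest multiple of $n^{-2}$. For $z\in[-1,1]^n$, this changes the form by at most
$$\frac{\|x\|_1\|y\|_1\|z\|_1}{2n^2}\le\frac12\|x\|_2\|y\|_2.$$
The No bound becomes $\|x\|_2\|y\|_2$, and the Yes value is at least $Kn/12-n/2=Gn$. ∎

### 6.2 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* The distribution $U_\xi$ is invariant under $\Gamma$ acting on any one copy. So $\chi_A$ has mean zero unless, in every copy, $A$ meets the classes $x,y,z$ with equal parities and also meets $r_1,r_2,r_3$ with equal parities. For $1\le|A|\le3$, this leaves four cases, each within a single copy.

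- For two attributes in distinct blocks $v,v'$ of one class, the mean is $\xi_v\xi_{v'}$.
- For two attributes in the same block $v$, the mean is $(M\xi_v^2-1)/(M-1)$.
- For one attribute from each of the classes $x,y,z$, the mean is some $x_iy_jz_k$.
- For one attribute from each of $r_1,r_2,r_3$, the mean is $r_1r_2r_3$.

Under the two hypotheses, each of these averages to zero over the mixture. ∎

*Proof of Lemma 3.3.* We follow the method of [11]. A sample of $U_\xi$ can be generated one bit at a time by a Markov chain with at most $W=16(M+1)$ states per step. The state records the sign pattern of the current copy and the number of ones so far in the current block.

After $j$ steps, consider the statistics $\mathbf 1[\text{state}=\omega]\cdot\chi_A$ for all states $\omega$ and all $A\subseteq[j]$ with $|A|\le3$. There are at most $W(d+1)^3$ of them. The conditional expectation of each statistic at step $j+1$ is a linear combination of the statistics at step $j$. Their true means therefore have polynomial bit length and can be computed recursively.

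We maintain a distribution on at most $W(d+1)^3$ reachable pairs (prefix, state) that gives all the statistics their true means. Running the chain for one step preserves the correctness of the means, and it multiplies the support size by at most $2W$. We then compute a basic feasible solution of the linear system that asks for nonnegative weights on this support with the true means. This restores the bound on the support. The system has coefficients in $\{0,\pm1\}$ and the true means as its right-hand side, so bit lengths stay polynomial.

After $d$ steps, forget the state and average over $\Gamma$ acting on all copies at once. Since $U_\xi$ is invariant under this action, the moments are unchanged and the support stays inside $\operatorname{supp}U_\xi$. ∎

### 6.3 Proof of Lemma 4.1

Let $u_0$ be uniform on $\{\pm1\}^d$, and let $q_0=Cu_0+(1-C)w_0$. Then $q$ is the law of $\Phi(s,\alpha)$ for a uniform sign $s$ and an independent $\alpha\sim q_0$. If we instead draw $\alpha$ from a 3-wise uniform $p_0$, we obtain some $p\in\mathsf{PAR}$ with $\mathrm{KL}(p\|q)=\mathrm{KL}(p_0\|q_0)$. It therefore suffices to construct such a $p_0$.

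Let $\xi^*=(x^*,y^*,z^*;0,0,0)$, and put
$$\delta=\frac{(1-1/\ell)\,\mu^3}{T(x^*,y^*,z^*)}\le\frac{\mu^3}{Gn}.$$
Assign the following weights to types:

- $1-1/\ell$ to the main type;
- $\delta$ to $\xi^*$;
- $\delta$ to the transfer type with $s=-x_i^*y_j^*z_k^*$, for each $i,j,k$;
- $\delta$ to the pair type with $s=-\xi_v^*\xi_{v'}^*$, for each $v<v'$ in the same class.

The transfer types cancel the contribution of $\xi^*$ to each $\sum a_\xi x_iy_jz_k$. Their contribution to $\sum a_\xi r_1r_2r_3$ is $\delta\,T(x^*,y^*,z^*)$, which cancels that of the main type. The pair types cancel the contribution of $\xi^*$ to each off-diagonal sum in condition 1 of Lemma 3.2. No other type contributes to any of these sums.

At most $3n^3$ types have received weight $\delta$, and $3n^3\delta\le1/(2M)$. So each diagonal sum $\sum a_\xi\xi_v^2$ is at most $\mu^2+1/(2M)<1/M$. Raise it to exactly $1/M$ by giving the single type $e_v$ the difference as its weight. The types other than the main one now have total weight at most $(3n+4)/M\le1/\ell$. Give the remaining weight to the zero type.

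Let $\rho$ be the corresponding mixture, using $U_{\xi^*}$ for $\xi^*$ and $D_\xi$ for each data type. By Lemmas 3.2 and 3.3, $\rho$ is 3-wise uniform, and so is $p_0=Cu_0+(1-C)\rho$.

To bound the divergence, split $p_0$ into three parts.

1. The part $Cu_0+(1-C)(1-1/\ell)D_{\xi^0}$ has mass at least $1-1/\ell$. By (2), it is pointwise at most $q_0$.
2. The part from the other data types has mass at most $1/\ell$. It is supported on $\mathcal S_0$, where $q_0\ge(1-C)/N_0$.
3. The part from $\xi^*$ has mass at most $\delta$, and $q_0\ge C2^{-d}$ everywhere.

Normalizing each part and using convexity of the divergence gives
$$\mathrm{KL}(p_0\|q_0)\le\log\frac1{1-1/\ell}+\frac1\ell\log\frac{N_0}{1-C}+\delta\Big(d+\log\frac1C\Big)=\delta d+o(1)$$
as $n\to\infty$. Finally,
$$\delta d\le\frac{6tM\mu^3}G=\frac{12L}G\le\frac\gamma2.\qquad∎$$

### 6.4 Proof of Lemma 4.2

Let $p_0$ be the law of $\alpha$ when $\Phi(s,\alpha)\sim p$. Then $p(\mathcal S)=p_0(\mathcal S_0)$, and $\mathrm{KL}(p\|q)\ge\mathrm{KL}(p_0\|q_0)$ by data processing.

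**Third moments.** We first show that, for every triple $A$,
$$|\mathbb E_{p_0}\chi_A|\le4(1-\tau)=4d^{-2}.\tag{5}$$

For $\mathsf{RR}$, we have $\alpha=Z$. Match each value of $Z_A$ with $\chi_A=1$ to one with $\chi_A=-1$. The two probabilities in each pair differ by at most $1-\tau$ times their sum, which gives (5).

For $\mathsf{SR}$, we have $\alpha=YZ$, so $\chi_A(\alpha)=Y\chi_A(Z)$. The probability $\bar\pi=p[Y=1]$ lies in $[\tau/2,1-\tau/2]$, and each $p[Y=1\mid Z_A=b]$ lies in $[\tau\bar\pi,\bar\pi/\tau]$. Since $\tau\ge1/2$, we get $|\mathbb E_p[Y\mid Z_A]|\le4(1-\tau)$, which again gives (5).

**The certificate.** Define
$$F(\alpha)=\frac M2\sum_{c=1}^tP(m_c(\alpha)).$$
On $\operatorname{supp}D_{\xi^0}$ it equals $-tM\mu^3/2=-L$, and on the rest of $\mathcal S_0$ it equals $0$. It is a linear combination of characters $\chi_A$ with $|A|=3$. The absolute values of the coefficients sum to at most $tM(n^3+1)/2\le d^2/\ell$. By (5), $\mathbb E_{p_0}F\ge-4/\ell$.

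We now truncate $F$. Put $\varphi(m)=\frac M2P(m)$ if $|P(m)|\le\frac12\|m\|_2^2$, and $\varphi(m)=0$ otherwise. Let $\tilde F=\sum_c\varphi(m_c)$. Then $\tilde F=F$ at every non-revealing point, and this includes all of $\mathcal S_0$. Everywhere, $|\tilde F-F|\le tM(n^3+1)/2\le d^2$. Thus
$$\mathbb E_{p_0}\tilde F\ge-4/\ell-d^2\,p[\text{revealing}].\tag{6}$$

**The exponential moment.** We claim that
$$\mathbb E_{u_0}e^{\tilde F}\le1+o(1).\tag{7}$$
Under $u_0$ the copies are independent. Within a copy, the entries of $m$ are independent averages of $M$ uniform signs. The function $\varphi$ is odd, so $\mathbb E\varphi=0$. The monomials of $P$ are orthogonal, so
$$\mathbb E\varphi^2\le\frac{M^2}4\cdot\frac{n^3+1}{M^3}\le\frac{n^3}M.$$

Let $\mathcal E$ be the event $\|m\|_\infty\le M^{-2/5}$. On $\mathcal E$ we have $|\varphi|\le n^3M^{-1/5}\le1$, and hence $e^\varphi-1-\varphi\le\varphi^2$. Off $\mathcal E$ we use
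$$e^\varphi-1-\varphi\le e^{|\varphi|}\le e^{M\|m\|_2^2/4}.$$

Each $\sqrt M\,m_v$ is sub-Gaussian with parameter $1$. So $\mathbb Ee^{Mm_v^2/3}\le\sqrt3$ and $\Pr[\mathcal E^c]\le2|V|e^{-M^{1/5}/2}$. Since $M^{1/5}=(2n)^4$, Hölder's inequality gives
$$\mathbb E\big[e^{M\|m\|_2^2/4}\mathbf 1_{\mathcal E^c}\big]\le3^{3|V|/8}\,\Pr[\mathcal E^c]^{1/4}=e^{-\Omega(n^4)}.$$
Therefore $\mathbb Ee^\varphi\le1+n^3/M+e^{-\Omega(n^4)}$. Raising this to the power $t$ proves (7), because $tn^3/M=16Ln^3/\ell\to0$.

**Conclusion.** Let $h=\tilde F+\mathbf 1_{\mathcal S_0}/\gamma$. Since $\tilde F\le0$ on $\mathcal S_0$, inequality (7) gives
$$\mathbb E_{u_0}e^h\le1+o(1)+e^{1/\gamma}|\mathcal S_0|2^{-d}=1+o(1).$$
By (2) and the choice of $L$,
$$\mathbb E_{w_0}e^h\le e^{1/\gamma}(e^{-L}+1/\ell)\le C\gamma/2+o(1).$$
Hence $\log\mathbb E_{q_0}e^h\le\log C+\gamma/2+o(1)$. Substituting this and (6) into (1), applied to $p_0$ and $q_0$, proves the lemma for large $n$. ∎

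### 6.5 Proof of Theorem 4.4

For part 1, apply Theorem 4.3 with $\gamma$ small enough that $\sqrt\gamma+\gamma^2<\varepsilon$. In the Yes case, $\mathrm{KL}(p^\star\|q)\le\gamma$, so Pinsker's inequality gives $p^\star(\mathcal S)\ge1-C-\sqrt\gamma$. In the No case, $\mathrm{KL}(p^\star\|q)\le\log(1/C)$ forces $p^\star(\mathcal S)\le\gamma^2$.

The probability that the sampler's output lies in $\mathcal S$ therefore falls into one of two known ranges, separated by at least $\varepsilon$. Estimating this probability shows that $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

For part 2, run the construction with $\gamma/2$ in place of $\gamma$. In the Yes case the promise holds by Lemma 4.1, and Lemma 4.2 gives $p[\text{revealing}]\ge\gamma/(2d^2)$. So the sampler outputs a revealing point with probability at least $\gamma/(2d^2)-d^{-3}$. In the No case there are no revealing points. Running the sampler $O(d^2/\gamma)$ times, with a time limit, decides an NP-hard problem with one-sided error. ∎

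### 6.6 Proof of Theorem 4.5

**The algorithm.** Let $\mathcal X$ consist of the nonconstant functions $\chi_A(Z)$ and $Y\chi_A(Z)$ with $|A|\le3$. For $g$ in their span, let $\Psi(g)=\log\mathbb E_qe^g$. Every function in $\mathcal X$ has mean zero under every $p\in\mathsf{PAR}$. So (1) gives
$$\Psi(g)\ge-\mathrm{OPT}\ge-\log(1/C).$$
By Hoeffding's lemma,
$$\Psi(g+h)\le\Psi(g)+\mathbb E_{p_g}h+\tfrac12\|h\|_\infty^2.$$

Put
$$\varepsilon=\frac{1-\tau}{96},\qquad R=\max\Big\{1,\frac{2\log(1/C)}\varepsilon\Big\},\qquad\kappa=\frac\gamma{3R^2}.$$
Start from $g=0$, where $\Psi=0$. In each round, estimate every $\mathbb E_{p_g}\chi$, $\chi\in\mathcal X$, to within $\varepsilon$, and estimate $\mathbb E_{p_g}g$ to within $\gamma/3$. Then do the following.

1. If the estimate for some $\chi$ has absolute value at least $2\varepsilon$ and sign $s$, replace $g$ by $g-s\varepsilon\chi$. This lowers $\Psi$ by at least $\varepsilon^2/2$.
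2. Otherwise, if the estimate of $\mathbb E_{p_g}g$ is at least $2\gamma/3$, replace $g$ by $(1-\kappa)g$.
3. Otherwise, stop.

As long as all estimates are accurate, there are at most $2\log(1/C)/\varepsilon^2$ steps of the first kind, and so $\|g\|_\infty\le R$. A step of the second kind lowers $\Psi$ by at least $\kappa\gamma/3-\kappa^2R^2/2=\gamma^2/(18R^2)$. The number of rounds is thus polynomial in $\log(1/C)$, $1/\varepsilon$ and $1/\gamma$. We abort if any of these bounds is exceeded.

To sample from $p_g$, draw a point from $q$ and accept it with probability $e^{g-R}$. The overall acceptance probability is $e^{\Psi(g)-R}\ge Ce^{-R}$. Polynomially many samples make all estimates accurate with probability $0.99$, which gives the stated running time.

At termination, $|\mathbb E_{p_g}\chi|\le3\varepsilon$ for all $\chi\in\mathcal X$. For a triple $A$, each value of $(Y,Z_A)$ therefore has probability between $(1-48\varepsilon)/16$ and $(1+48\varepsilon)/16$. Both rates are at least $(1-48\varepsilon)/(1+48\varepsilon)\ge\tau$, and $|\mathbb E_{p_g}Y|\le1-\tau$. Moreover,
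$$\mathrm{KL}(p_g\|q)=\mathbb E_{p_g}g-\Psi(g)\le\gamma+\mathrm{OPT}.$$

**The lower bound.** Choose $\gamma\in(0,1)$ with $2\gamma<\log(1/C)$ and $1-C-\sqrt\gamma>2\gamma^2$. The reduction of Theorem 4.3 maps a 3SAT formula on $m$ variables to a dataset with $d,N\le m^a$, for some constant $a$. Run the supposed algorithm on this dataset with $\tau=1-d^{-2}$.

In the Yes case, $\mathrm{KL}(p_g\|q)\le2\gamma$, so $p_g(\mathcal S)\ge1-C-\sqrt\gamma$. In the No case, $\mathrm{KL}(p_g\|q)\le\log(1/C)+\gamma$, so $p_g(\mathcal S)\le2\gamma^2$. A constant number of samples distinguishes the two cases. With $c=1/(4a)$, this decides 3SAT in randomized time $2^{\sqrt m}\,\mathrm{poly}(m)$, contrary to the hypothesis. ∎
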